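# Rank-based Ensembles for Ordinal Graphical Models: Lower Bounds and Optimal Weights by Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Ning (2019) estimate a latent Gaussian graph from ordinal data by averaging correlation estimates over all binarizations. We determine how far the choice of weights can improve this method. Suppose the variables share fixed cutoffs, the latent correlations are at most $\gamma$ in absolute value with $\gamma$ bounded away from one, and the precision matrix has $\ell_1$ norm at most $M$. The smallest eigenvalue of the correlation matrix is bounded below, and the largest is unrestricted. In dimension at least $2M^2+2$, the best nonrandom nonnegative weights give the pseudo-score a worst-case asymptotic standard deviation of exact order $L=1+M^2\gamma^{D+2}$. Here $D$ is the highest degree of a nonnegative quadrature rule for the normal law with the cutoffs as nodes. For signed weights that depend only on the pair's correlation, the same formula holds with signed rules. Nonnegativity can therefore cost a power of $M$, and the polychoric estimator pays this cost too. We also construct a quadrature ensemble that, for sufficiently sparse graphs, replaces $M$ by $\sqrt L$ in the known guarantees for estimation and inference.

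## 1 Introduction

A common model for ordinal data treats each variable as a latent Gaussian coordinate cut at unknown points. The graph of interest is the support of the latent precision matrix $\Omega=\Sigma^{-1}$. Since the full likelihood involves high-dimensional integrals, most methods estimate $\Sigma$ one pair at a time and then apply a sparse inversion procedure.

Feng and Ning (2019) binarize each pair in every possible way, apply the estimator of Fan et al. (2017), and take a convex combination of the results. Let there be $n$ observations of $d$ variables, with $\|\Omega\|_1\le M$ and at most $s$ nonzero entries per column. They estimate a column with $\ell_1$ error of order $Ms\sqrt{\log d/n}$. If $\lambda_{\max}(\Sigma)$ is also bounded, their pseudo-score test is valid when $M^2s\log d/\sqrt n\to0$. Their analysis uses equal weights. This leaves open whether the factors of $M$ are real, and whether better weights remove them.

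We answer these questions by reading the weights as a quadrature rule for the normal law. Let $\gamma$ bound the absolute latent correlations, and put $L_D=1+M^2\gamma^{D+2}$. Assuming a lower bound on $\lambda_{\min}(\Sigma)$ but no upper bound on $\lambda_{\max}(\Sigma)$, we make three contributions.

1. For fixed common cutoffs and $d\ge2M^2+2$, the best worst-case standard deviation of the pseudo-score over nonrandom convex weights has order $L_{D_+}$. Here $D_+$ is the highest degree of a nonnegative rule on the cutoffs. Signed weights depending only on the pair's correlation give $L_{D_\pm}$, where $D_\pm$ is the highest degree of any rule. We also prove finite-sample lower bounds for data-dependent weights.
2. In a regime with $s\asymp M^2$ and $n\ge d^3$, the estimator of Feng and Ning has error at least of order $\sqrt{L_{D_+}}\,s\sqrt{\log d/n}$, for all nonrandom convex weights and penalties. For fixed $\gamma$, their rate is thus sharp for their estimator.
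3. We turn rules of degree $D$ into an ensemble with error $\sqrt{L_D}\,s\sqrt{\log d/n}$, provided $s\sqrt{\log d/n}\to0$. It gives valid inference when $L_Ds\log d/\sqrt n\to0$. Both guarantees improve in order when $M\to\infty$ and $\gamma\to0$.

Earlier analyses for ordinal data, including Quan et al. (2018) and Göbler et al. (2022), rest on entrywise concentration. Such bounds do not see the dependence between entries that drives our results. For continuous data, sharper conclusions are known: see Ren et al. (2015) for Gaussian observations and Barber and Kolar (2018) for well-conditioned transelliptical models. Zhao (2026) removes the $\ell_1$ norm from precision matrix rates by using normal scores, which requires continuous margins. Zou and Vershynin (2026) bound linear forms of quantized Gaussian vectors through the condition number, which diverges in our examples. We know of no earlier lower bound over ensemble weights.

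Two older ideas underlie the argument. Discretization creates spurious nonlinear factors, known in psychometrics as difficulty factors (McDonald and Ahlawat, 1974). Signed combinations can cancel leading error terms, as in the generalized jackknife (Schucany et al., 1971). Here the cancelled terms belong to the variance.

Section 2 gives the model and Section 3 the new ensemble. Section 4 states the results, and Section 5 evaluates them for particular scales. All proofs follow the references.

## 2 Background

### 2.1 Notation

For a matrix, $\|A\|_1$ is the largest absolute column sum and $\|A\|_{\max}$ is the largest absolute entry. The standard normal density and distribution function are $\phi$ and $\Phi$. Their bivariate versions with correlation $\rho$ are $\phi_2(\cdot,\cdot;\rho)$ and $\Phi_2(\cdot,\cdot;\rho)$. The variables $G,G'$ are independent standard normals, and $H_r$ is the monic Hermite polynomial with $\mathbb EH_r(G)^2=r!$. We write $\mathbb P_n$ for the sample average and set

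$$\varepsilon=\sqrt{\frac{\log d}{n}},\qquad \chi_a(z)=\frac{\mathbb 1(z>a)-1+\Phi(a)}{\phi(a)},\qquad \ell_\rho(a,b)=\frac{\phi_2(a,b;\rho)}{\phi(a)\phi(b)}.$$

### 2.2 Ordinal data and ensembles

Let $Z\sim N_d(0,\Sigma)$ have unit variances, and write $\Omega=(\beta_1,\dots,\beta_d)$. We observe $n$ independent copies of $X$, where

$$X_j=\sum_{p=1}^{N_j}\mathbb 1(Z_j>\Delta_j^p),\qquad \Delta_j^1<\dots<\Delta_j^{N_j}.$$

Put $\hat\Delta_j^p=\Phi^{-1}(\mathbb P_n\mathbb 1(X_j<p))$. The base estimate $\hat R_{jk}^{pq}$ is the value of $\rho$ at which

$$2\{\Phi_2(\hat\Delta_j^p,\hat\Delta_k^q;\rho)-\Phi(\hat\Delta_j^p)\Phi(\hat\Delta_k^q)\}$$

equals the sample Kendall's tau of $\mathbb 1(X_j\ge p)$ and $\mathbb 1(X_k\ge q)$. If this does not define it, take any value in $[-1,1]$.

An *ensemble* is the symmetric matrix with unit diagonal and

$$\hat R_{jk}=\sum_{p,q}W_{jk}^{pq}\hat R_{jk}^{pq},\qquad \sum_{p,q}W_{jk}^{pq}=1.$$

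It is *convex* if the weights are nonnegative, as Feng and Ning require. It is *signed* if their signs are unrestricted. Feng and Ning estimate $\beta_k$ by

$$\operatorname*{argmin}_\beta\ \tfrac12\beta^T\tilde R\beta-e_k^T\beta+\lambda\|\beta\|_1,\tag{1}$$

where $\tilde R$ is a positive definite projection of $\hat R$. It equals $\hat R$ whenever $\hat R\succ0$.

With $a=\Delta_j^p$, $b=\Delta_k^q$ and $\rho=\Sigma_{jk}$, the influence function $\psi_{jk}^{pq}$ of the base estimate is given by

$$\begin{aligned}\ell_\rho(a,b)\,\psi_{jk}^{pq}={}&\chi_a(Z_j)\chi_b(Z_k)-\mathbb E[\chi_a(Z_j)\chi_b(Z_k)]\\&-\mathbb E[\chi_b(Z_k)\mid Z_j=a]\,\chi_a(Z_j)-\mathbb E[\chi_a(Z_j)\mid Z_k=b]\,\chi_b(Z_k).\end{aligned}\tag{2}$$

For nonrandom weights, set $\Psi_{jk}=\sum_{p,q}W_{jk}^{pq}\psi_{jk}^{pq}$ and $\Psi_{jj}=0$. Our main object is

$$V_{jk}=\mathbb E(\beta_j^T\Psi\beta_k)^2 .$$

The pseudo-score for the edge $(j,k)$, evaluated at the truth, is $\beta_j^T(\hat R-\Sigma)\beta_k/\Omega_{jj}$. Its asymptotic variance, denoted $\sigma^*$ by Feng and Ning, is $V_{jk}/\Omega_{jj}^2$. The associated standard error for $\Omega_{jk}$ is $(V_{jk}/n)^{1/2}$.

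### 2.3 Quadrature on the cutoffs

**Definition 1.** A *rule* on cutoffs $\Delta=(\Delta^1,\dots,\Delta^N)$ is a vector $w$ with $\sum_pw_p=1$. It has *degree at least $D$* if $\sum_pw_pQ(\Delta^p)=\mathbb EQ(G)$ for all polynomials $Q$ of degree at most $D$. Let $D_\pm$ be the highest degree of a rule on $\Delta$, and $D_+$ the highest degree of a nonnegative rule.

We recall some classical facts (Davis and Rabinowitz, 1984). The interpolatory rule on a nonempty $S\subseteq\{1,\dots,N\}$ vanishes off $S$ and has

$$w_p=\mathbb E\prod_{q\in S\setminus\{p\}}\frac{G-\Delta^q}{\Delta^p-\Delta^q},\qquad p\in S.\tag{3}$$

With all cutoffs included, it is the unique rule of degree at least $N-1$, so it attains $D_\pm$. No rule integrates $\prod_p(x-\Delta^p)^2$ exactly. Hence $N-1\le D_\pm\le2N-1$.

By Carathéodory's theorem, $D_+$ is attained by a nonnegative rule with at most $D_++1$ nonzero weights. That rule integrates the Lagrange polynomials of its support exactly, so it also has the form (3).

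## 3 Methodology

### 3.1 The quadrature ensemble

For each variable choose a set $S_j$ of cutoff indices, and let $w_j$ be the rule (3). Taking all cutoffs requires no prior knowledge and gives the highest signed degree. Define

$$W_{jk}^{pq}=w_{jp}w_{kq}\,\frac{\ell_{jk}^{pq}+(1-c_{jk})_+}{\max(c_{jk},1)},\tag{4}$$

where

$$\ell_{jk}^{pq}=\ell_{\Sigma_{jk}}(\Delta_j^p,\Delta_k^q),\qquad c_{jk}=\sum_{p,q}w_{jp}w_{kq}\ell_{jk}^{pq}.$$

These weights sum to one, and they are nonnegative when both rules are. The factor $\ell_{jk}^{pq}$ cancels the one in (2), which makes the influence function close to a product of two scores.

The *quadrature ensemble* evaluates (3) and (4) at the estimated cutoffs and at the equal-weight estimate of $\Sigma_{jk}$. Its $\Psi$ and $V_{jk}$ are defined from the population weights (4).

### 3.2 Estimating and testing edges

A max-norm projection need not preserve cancellation between entries. We therefore apply the program of Cai et al. (2011) directly to $\hat R$:

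$$\hat\beta_k\in\operatorname{argmin}\{\|\beta\|_1:\|\hat R\beta-e_k\|_\infty\le\lambda\}.\tag{5}$$

For inference we use the one-step correction of Janková and van de Geer (2015):

$$\hat\theta_{jk}=e_k^T\hat\beta_j+e_j^T\hat\beta_k-\hat\beta_j^T\hat R\hat\beta_k,\qquad \hat V_{jk}=\mathbb P_n(\hat\beta_j^T\hat\Psi\hat\beta_k)^2.$$

The matrix $\hat\Psi$ keeps the observed indicators in $\Psi$ and replaces the parameters by the estimates of Section 3.1.

## 4 Theoretical properties

The numbers $\delta>0$, $\pi_0>0$ and $\tau>1$ are fixed, while $M\ge1$ and $\gamma>0$ may vary with $n$.

**Assumption 1.** $|\Sigma_{jk}|\le\gamma\le1-\delta$ for $j\ne k$.

**Assumption 2.** Every level of every variable has probability at least $\pi_0$.

**Assumption 3.** $\|\Omega\|_1\le M$.

**Assumption 4.** $\lambda_{\min}(\Sigma)\ge1/\tau$.

These are the conditions of Feng and Ning's estimation theorem, except that Assumption 2 also separates the cutoffs. Their testing theorem additionally bounds $\lambda_{\max}(\Sigma)$. We do not, and our hard examples have $\lambda_{\max}(\Sigma)\gtrsim M^2\gamma$.

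Let $\mathcal U(M,\gamma)$ be the set of $d\times d$ correlation matrices satisfying Assumptions 1, 3 and 4. Recall that $L_D=1+M^2\gamma^{D+2}$. Constants may depend on $\delta,\pi_0,\tau$, and on the common cutoff vector $\Delta$ when there is one.

**Proposition 1.** *Under Assumptions 1–4, if every $w_j$ has degree at least $D$, the weights (4) satisfy $1\le V_{jk}^{1/2}\lesssim L_D$ for all $j\ne k$.*

The next theorem shows that these weights are optimal in order. Call weights *homogeneous* if $W_{jk}$, for $j<k$, is a function of $\Sigma_{jk}$ alone.

**Theorem 1.** *Let all variables have the same fixed cutoffs $\Delta$. For $0<\gamma\le1-\delta$ and $d\ge2M^2+2$,*

$$\sup_{\Sigma\in\mathcal U(M,\gamma)}\ \max_{j\ne k}\ \inf_{W\text{ convex}}V_{jk}^{1/2}\ \asymp\ 1+M^2\gamma^{D_++2},\tag{6}$$

$$\sup_{\Sigma\in\mathcal U(M,\gamma)}\ \max_{j\ne k}\ \inf_{W\text{ signed, homogeneous}}V_{jk}^{1/2}\ \asymp\ 1+M^2\gamma^{D_\pm+2}.\tag{7}$$

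*The infima are over nonrandom weights.*

In (6), the weights may differ between entries and may be chosen with knowledge of $\Sigma$ and of the edge being tested.

The lower bound uses influence functions only at pairs with zero correlation. It therefore applies to any estimator whose influence function at independence is $g(X_j)g(X_k)$, with $g$ centered and nondecreasing and $\mathbb E[Z_jg(X_j)]=1$. Indeed, such a $g$ is a convex combination of the $\chi_{\Delta^p}$. This covers the polychoric maximum likelihood estimator (Olsson, 1979), where $g\propto\mathbb E[Z_j\mid X_j]$. It also covers inversion of the ordinal Kendall's tau, where $g$ is proportional to the centered midrank.

We next allow the estimator to be nonlinear. Write $X_{\cdot j}$ for the $j$th data column.

**Theorem 2.** *Let all variables have the same fixed cutoffs $\Delta$. There is a constant $M_0$ such that, if $M\ge M_0$, $1/M\le\gamma\le1-\delta$ and $d\ge2M^2+2$, some $\Sigma\in\mathcal U(M,\gamma)$ and some pair with $\Omega_{jk}=0$ satisfy the following.*

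*(a) Let $\hat R_{ll'}=\varphi(X_{\cdot l},X_{\cdot l'})$ for $l<l'$, with $\varphi$ any real function. Let $\dot\varphi$ be the derivative of its expectation in the pair's latent correlation, at zero. Then, for every $n$,*

$$\{n\operatorname{Var}(\beta_j^T\hat R\beta_k)\}^{1/2}\gtrsim|\dot\varphi|\,M^2\gamma^{D_\pm+2}.$$

*(b) Suppose that $2\omega<(\Delta^1)^2$, where*

$$\omega^2=\sum_{p,q}\mathbb E\{\chi_{\Delta^p}(G)\chi_{\Delta^q}(G')-\chi_{\Delta^1}(G)\chi_{\Delta^1}(G')\}^2.$$

*Let $\hat R$ be a convex ensemble whose weights for each pair are arbitrary functions of that pair's two columns. Then, for $n\ge n_0(\Delta)$,*

$$\{n\operatorname{Var}(\beta_j^T\hat R\beta_k)\}^{1/2}\gtrsim M^2\gamma^2.$$

Part (a) shows that no locally unbiased pairwise formula improves the exponent in (7). The condition in (b) holds, for any number of levels, when $\Delta^1\neq0$ and the other cutoffs are close enough to it. Part (b) includes the likelihood-weighted ensemble of Feng and Ning.

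The square root of $L_{D_+}$ governs the estimation of a column.

**Theorem 3.** *Let all variables have the same fixed cutoffs $\Delta$. Suppose $M\ge M_0$, $\gamma\le1-\delta$, $M^2\gamma^{D_++2}\ge1$, $d\ge(M^2+1)^2$, $n\ge d^3$ and $d\to\infty$. There are $\Sigma\in\mathcal U(M,\gamma)$, whose inverse has column sparsity $s\asymp M^2$, an index $k$ and a constant $c>0$ with the following property. For all nonrandom convex weights and nonrandom $\lambda\ge0$, the estimator (1) satisfies*

$$\mathbb P\Big(\|\hat\beta_k-\beta_k\|_1\ge c\sqrt{L_{D_+}}\;s\sqrt{\log d/n}\Big)\ge\tfrac12-o(1).$$

Our last result attains this rate, and it allows the cutoffs to differ between variables.

**Theorem 4.** *Let Assumptions 1–4 hold, let each column of $\Omega$ have at most $s$ nonzero entries, and let every $w_j$ have degree at least $D$. Use the quadrature ensemble, with estimated or population weights. Take $\lambda=C_0\sqrt{L_D\log d/n}$ for a large constant $C_0$, and let $d\to\infty$.*

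*(a) If $s\sqrt{\log d/n}\to0$, then with probability $1-O(1/d)$ the estimator (5) satisfies*

$$\max_k\|\hat\beta_k-\beta_k\|_1\lesssim\sqrt{L_D}\;s\sqrt{\log d/n}.$$

*The same bound holds for (1) when also $\hat R\succ0$.*

*(b) If $L_Ds\log d/\sqrt n\to0$, then for $j\ne k$,*

$$\sqrt n\,(\hat\theta_{jk}-\Omega_{jk})/\hat V_{jk}^{1/2}\to_dN(0,1).$$

To use Theorem 4 with mixed data, cut each continuous variable at $D+1$ equally spaced sample quantiles computed from a separate half of the sample. Conditionally on that half, the variable is ordinal and its full interpolatory rule has degree at least $D$.

## 5 Examples

Table 1 lists the two degrees for several scales.

**Table 1: Quadrature degrees**

| Cutoffs | $D_+$ | $D_\pm$ |
|---|---|---|
| One cutoff, not at the median | 0 | 0 |
| One cutoff at the median | 1 | 1 |
| Three equally likely levels | 1 | 1 |
| Three levels cut at $\pm1$ | 3 | 3 |
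| Five equally likely levels | 1 | 3 |
| $N$ cutoffs, all positive | 0 | at least $N-1$ |

**Example 1. Skewed scales.** Take $N\ge2$ positive cutoffs, as when most subjects fall in the lowest category. Let $\gamma=M^{-2/(N+1)}$ and $M\to\infty$. Then $L_{D_\pm}\le2$, so the signed quadrature ensemble has standard error of order $n^{-1/2}$ and is valid under the Gaussian condition $s\log d/\sqrt n\to0$.

By contrast, every nonrandom convex ensemble, and the polychoric estimator, has worst-case standard error at least of order

$$M^{2(N-1)/(N+1)}\,n^{-1/2}.$$

The loss is $M^{2/3}$ with three levels, and its exponent approaches 2 as $N$ grows.

**Example 2. Five equally likely levels.** The cutoffs are about $\pm0.253$ and $\pm0.842$. They lie inside $(-1,1)$, so no nonnegative rule reproduces $\mathbb EG^2=1$. The interpolatory weights are about $(0.726,-0.226,-0.226,0.726)$ and have degree three. At $\gamma=M^{-2/5}$, nonnegativity costs a factor of order $M^{4/5}$.

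More generally, suppose the cutoffs lie in $[-B,B]$. A nonnegative rule of degree $2r\ge2$ forces $\mathbb EG^{2r}\le B^2\,\mathbb EG^{2r-2}$, that is, $2r-1\le B^2$. Thus $D_+\le B^2+2$ however many levels there are, whereas $D_\pm\ge N-1$.

## 6 Conclusion

Under Assumptions 1–4 with common cutoffs, one integer determines the order of the worst-case standard error of the best nonrandom convex ensemble. For fixed $\gamma$, no such weights improve the dependence on $M$. For small $\gamma$, quadrature weights give the best order, and negative weights can gain a further power of $M$. Our lower bounds concern procedures that plug in pairwise estimates. They do not cover estimators based on the full joint likelihood.

# Supplementary material

## A Preliminaries

Integration by parts gives $\mathbb E[\chi_a(G)H_r(G)]=H_{r-1}(a)$ for $r\ge1$. Hence

$$\chi_a=\sum_{r\ge1}\frac{H_{r-1}(a)}{r!}H_r.\tag{8}$$

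The operator $T_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}\,G)$ satisfies $T_\rho H_r=\rho^rH_r$. Assumption 4 gives $1\le\Omega_{jj}\le\tau$ and $\|\beta_j\|_1\le\tau\sqrt s$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $\varepsilon\to0$. For nonrandom bounded weights, and for the quadrature ensemble, with probability $1-O(1/d)$,*

$$\|\hat R-\Sigma\|_{\max}\lesssim\varepsilon,\qquad\|\hat R-\Sigma-\mathbb P_n\Psi\|_{\max}\lesssim\varepsilon^2 .$$

*Proof.* Kendall's tau of two indicators is $2n/(n-1)$ times their empirical covariance. The population covariance $K=\Phi_2(a,b;\rho)-\Phi(a)\Phi(b)$ satisfies

$$\partial_\rho K=\phi_2(a,b;\rho),\qquad\partial_aK=-\phi(a)\phi(b)\,T_\rho\chi_b(a).$$

The parameters range over a compact set on which $\partial_\rho K$ is bounded below. By the implicit function theorem, a base estimate is, up to $O(1/n)$, a function of three empirical frequencies with bounded first and second derivatives in a fixed neighborhood of their means.

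The linear term of $\hat a-a$ is $-\mathbb P_n\chi_a$, so the chain rule gives (2). By Hoeffding's inequality, all the frequencies are within $C\varepsilon$ of their means with probability $1-O(1/d)$. Taylor's theorem now proves the claim for nonrandom weights.

The weights (4) are Lipschitz in the parameters, so their estimates have error $O(\varepsilon)$. Estimated and population weights both sum to one. Replacing one by the other therefore changes $\hat R_{jk}$ by $\sum_{p,q}(\hat W_{jk}^{pq}-W_{jk}^{pq})(\hat R_{jk}^{pq}-\Sigma_{jk})=O(\varepsilon^2)$. ∎

**Lemma 2.** *For any nonrandom weights and $j\neq k$, $V_{jk}\ge1$.*

*Proof.* Let $A=e_je_k^T+e_ke_j^T$. The Gaussian score along $\Sigma+xA$ at $x=0$ is $S=(\beta_j^TZ)(\beta_k^TZ)-\Omega_{jk}$. By (2), the expectation of the fixed function $\Psi_{ll'}$ has derivative one in the correlation of its pair. Thus $\mathbb E[\Psi S]=A$, and

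$$\mathbb E[\beta_j^T\Psi\beta_k\,S]=\Omega_{jj}\Omega_{kk}+\Omega_{jk}^2=\mathbb ES^2.$$

Cauchy–Schwarz gives $V_{jk}\ge\mathbb ES^2\ge1$. ∎

The next bound is of the type introduced by Taqqu (1977). We include a short proof.

**Lemma 3.** *Let Assumption 1 hold. Let the functions $g_{ij}$, for $i\le4$ and $j\le d$, be orthogonal to $H_0,\dots,H_{h-1}$, with $\|g_{ij}(G)\|_{L^4}\le1$. For $u_1,\dots,u_4\in\mathbb R^d$,*

$$\sum_{j_1,\dots,j_4}\Big|\mathbb E\prod_{i=1}^4u_{ij_i}g_{ij_i}(Z_{j_i})\Big|\le15\prod_{i=1}^4\big\{\|u_i\|_2+(9\gamma)^{h/2}\|u_i\|_1\big\}.$$

*Proof.* Suppose that $\nu$ of the four indices occur exactly once. We claim that

$$\Big|\mathbb E\prod_ig_{ij_i}(Z_{j_i})\Big|\le(9\gamma)^{h\nu/2}.$$

For $\gamma\ge1/9$ this follows from Hölder's inequality. Otherwise, represent the distinct coordinates as $\sqrt{3\gamma}\,Y_j+\sqrt{1-3\gamma}\,G_j$. Here the $G_j$ are independent standard normals, and $Y$ is an independent Gaussian vector with unit variances and correlations $\Sigma_{jk}/(3\gamma)$. Such a $Y$ exists by diagonal dominance.

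Conditioning on $Y$ applies $T_{\sqrt{3\gamma}}$ to the product of the functions attached to each coordinate. Apply Hölder's inequality with exponent $4/b$ to a coordinate occurring $b$ times. A repeated coordinate contributes at most one. For a coordinate occurring once, Nelson's (1973) inequality $\|T_{1/\sqrt3}\,g\|_{L^4}\le\|g\|_{L^2}$ gives

$$\|T_{\sqrt{3\gamma}}\,g\|_{L^4}\le\|T_{3\sqrt\gamma}\,g\|_{L^2}\le(9\gamma)^{h/2}.$$

This proves the claim.

Now sum over the 15 partitions of $\{1,2,3,4\}$. A singleton $\{i\}$ contributes $(9\gamma)^{h/2}\|u_i\|_1$. A larger block $B$ contributes $\sum_j\prod_{i\in B}|u_{ij}|\le\prod_{i\in B}\|u_i\|_2$. ∎

## B Upper bounds

Put $h=D+2$, $L=L_D$ and $\chi_{jp}=\chi_{\Delta_j^p}(Z_j)$. Define

$$\xi_j=\sum_pw_{jp}\chi_{jp},\qquad\zeta_j=\sum_pw_{jp}\Delta_j^p\chi_{jp},\qquad\Lambda=\operatorname{diag}(\zeta),\qquad\Psi^\circ=\Psi+\Sigma\Lambda+\Lambda\Sigma .$$

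All their entries are centered and uniformly bounded. Let $[u]^2=u^T\Sigma u+\gamma^h\|u\|_1^2$. Then

$$\|u\|_2\lesssim[u],\qquad[e_l]\lesssim1,\qquad[\beta_j]^2\lesssim L.$$

**Lemma 4.** *For all $u,v\in\mathbb R^d$, $\|u^T\Psi^\circ v\|_{L^2}\lesssim[u][v]$.*

*Proof.* Let $m_{jr}=\sum_pw_{jp}H_r(\Delta_j^p)$. Exactness of the rule means that $m_{j0}=1$ and $m_{j1}=\dots=m_{jD}=0$. By (8), $\xi_j-Z_j$ is orthogonal to $H_0,\dots,H_{h-1}$. Lemma 3, together with the Gaussian fourth moment of $u^TZ$, gives

$$\|u^T\xi\|_{L^4}\lesssim[u].\tag{9}$$

Fix $j\ne k$ and put $\rho=\Sigma_{jk}$. On bounded sets, Cramér's inequality gives $|H_r|\lesssim\sqrt{r!}$. Mehler's formula $\ell_\rho(a,b)=\sum_r\rho^rH_r(a)H_r(b)/r!$ and (8) therefore yield, for bounded $a$,

$$c_{jk}=\sum_{r\ge0}\frac{\rho^rm_{jr}m_{kr}}{r!}=1+O(\gamma^{h-1}),$$

$$\mathbb E[\xi_k\mid Z_j=a]=\sum_{r\ge1}\frac{\rho^rm_{k,r-1}H_r(a)}{r!}=\rho a+O(\gamma^h).$$

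Likewise $\mathbb E\xi_j\xi_k=\rho+O(\gamma^h)$, and the three expectations in (2) are $O(\gamma)$.

By (4), $W_{jk}^{pq}/\ell_{jk}^{pq}=w_{jp}w_{kq}+\alpha_{jk}^{pq}$ with $|\alpha_{jk}^{pq}|\lesssim\gamma^{h-1}$. Substituting into (2) gives

$$\Psi^\circ_{jk}=\xi_j\xi_k-\Sigma_{jk}+\sum_{p,q}\alpha_{jk}^{pq}\chi_{jp}\chi_{kq}+O(\gamma^h),\tag{10}$$

where the remainder bound is uniform in $Z$.

Multiply (10) by $u_jv_k$ and sum. The diagonal of $\Psi^\circ$, and the diagonal terms needed to complete $u^T(\xi\xi^T-\Sigma)v$, contribute $O(\|u\|_2\|v\|_2)$. The completed form has $L^2$ norm $O([u][v])$ by (9). The remainder contributes $O(\gamma^h\|u\|_1\|v\|_1)$.

For the terms with $\alpha_{jk}^{pq}$, expand the second moment and apply Lemma 3 with $h=1$. Their $L^2$ norm is at most a constant times

$$\gamma^{h-1}(\|u\|_2+\sqrt\gamma\,\|u\|_1)(\|v\|_2+\sqrt\gamma\,\|v\|_1)\lesssim[u][v].\qquad∎$$

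**Proof of Proposition 1.** Since $\Sigma\beta_j=e_j$,

$$\beta_j^T\Psi\beta_k=\beta_j^T\Psi^\circ\beta_k-\Omega_{jk}(\zeta_j+\zeta_k).$$

Apply Lemmas 4 and 2. ∎

**Proof of Theorem 4(a).** The variable $e_l^T\Psi^\circ\beta_k$ is bounded by $C\sqrt s$, and it has variance $O(L)$ by Lemma 4. Apply Bernstein's inequality to this variable and to its square, and Hoeffding's inequality to $\zeta_l$. With probability $1-O(1/d)$, for all $l,k$,

$$|\mathbb P_ne_l^T\Psi^\circ\beta_k|\lesssim\sqrt L\,\varepsilon,\qquad\mathbb P_n(e_l^T\Psi^\circ\beta_k)^2\lesssim L,\qquad|\mathbb P_n\zeta_l|\lesssim\varepsilon.\tag{11}$$

Work on this event and on that of Lemma 1.

Let $\tilde\beta_k=(I+\mathbb P_n\Lambda)\beta_k$. It is $s$-sparse, and $\|\tilde\beta_k-\beta_k\|_1\lesssim\sqrt s\,\varepsilon$. This rescaling cancels the term $\Sigma\Lambda$ in $\Psi$, so that, coordinatewise,

$$\hat R\tilde\beta_k-e_k=\mathbb P_n\Psi^\circ\beta_k-(\mathbb P_n\zeta_k)e_k+O(\sqrt s\,\varepsilon^2).$$

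Thus $\|\hat R\tilde\beta_k-e_k\|_\infty\le\lambda/2$ when $C_0$ is large.

Put $x=\hat\beta_k-\tilde\beta_k$, and let $S$ be the support of $\beta_k$. For (5), feasibility of $\tilde\beta_k$ gives $\|x_{S^c}\|_1\le\|x_S\|_1$. For (1) with $\hat R\succ0$, comparing objective values gives $\|x_{S^c}\|_1\le3\|x_S\|_1$. In both cases $\|\hat R\hat\beta_k-e_k\|_\infty\le\lambda$ and $\|x\|_1\le4\sqrt s\|x\|_2$. Since $s\varepsilon\to0$,

$$\frac{\|x\|_2^2}{2\tau}\le x^T\Sigma x-C\varepsilon\|x\|_1^2\le x^T\hat Rx\le\tfrac32\lambda\|x\|_1 .$$

Hence $\|x\|_1\lesssim s\lambda$, which proves (a). ∎

**Proof of Theorem 4(b).** Let $\Theta(u,v)=e_k^Tu+e_j^Tv-u^T\hat Rv$. It satisfies

$$\Theta(u',v')-\Theta(u,v)=(u'-u)^T(e_k-\hat Rv')+(v'-v)^T(e_j-\hat Ru).$$

Moving from $(\beta_j,\beta_k)$ to $(\tilde\beta_j,\tilde\beta_k)$ therefore changes $\Theta$ by $O(\sqrt s\,\varepsilon\lambda+s\varepsilon^2)$. Moving on to $(\hat\beta_j,\hat\beta_k)$ changes it by $O(s\lambda^2)$. With Lemma 1,

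$$\hat\theta_{jk}-\Omega_{jk}=-\mathbb P_n\beta_j^T\Psi\beta_k+O(Ls\log d/n).$$

The summands are bounded by $Cs=o(\sqrt n)$ and have variance $V_{jk}\ge1$. Lindeberg's theorem gives the normal limit with $V_{jk}$ in place of $\hat V_{jk}$. Chebyshev's inequality gives $\mathbb P_n(\beta_j^T\Psi\beta_k)^2/V_{jk}\to1$ in probability.

It remains to compare this average with $\hat V_{jk}$. Let $x_j=\hat\beta_j-\beta_j$. Then

$$\|x_j\|_1\lesssim s\lambda=o(1),\qquad\|\Sigma x_j\|_\infty\lesssim\lambda+\sqrt s\,\varepsilon,\qquad\|\hat\Psi-\Psi\|_{\max}\lesssim\varepsilon.$$

Since $\|\beta_j\|_1\lesssim\sqrt s$, it follows that, uniformly over the observations,

$$\hat\beta_j^T\hat\Psi\hat\beta_k-\beta_j^T\Psi\beta_k=x_j^T\Psi^\circ\beta_k+\beta_j^T\Psi^\circ x_k+o(1).$$

By (11), the first two terms on the right have $L^2(\mathbb P_n)$ norm $O(s\lambda\sqrt L)=o(1)$. Hence $\hat V_{jk}/V_{jk}\to1$ in probability. ∎

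## C Lower bounds

### C.1 A separating polynomial

Let $D$ be $D_+$ or $D_\pm$, and put $h=D+2$. Consider the points

$$y_p=(H_1(\Delta^p),\dots,H_{h-1}(\Delta^p)).$$

By maximality of $D$, the origin lies outside their convex hull in the first case, and outside their affine hull in the second. Let $y^*$ be the point of that hull nearest the origin. Set $\pi=y^*/\|y^*\|_2^2$ and $Q=\sum_{r=1}^{h-1}\pi_rH_r$. Then, for every $p$,

$$Q(\Delta^p)\ge1\quad\text{(convex case)},\qquad Q(\Delta^p)=1\quad\text{(signed case)}.\tag{12}$$

### C.2 The hard block

We build a hub whose neighbors share a factor. The factor cancels from the sum of the latent neighbors, but its nonlinear effects survive discretization.

Let $J\ge2$ be a large integer depending only on $\Delta$, and take $M_0=\max(6,\sqrt{J+1})$. Assume $M\ge M_0$ and $M\gamma\ge1$. Let $m=(J+1)m_1$ be the largest multiple of $J+1$ not exceeding $M^2$, so that $m\ge M^2/2$. Put

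$$\eta=\min\{1/4,(1-1/\tau)/2\},\qquad t=\sqrt{\eta\gamma},\qquad b=\eta/\sqrt m .$$

There are $m_1$ *strong* leaves with loading $t_l=t$ and $Jm_1$ *weak* leaves with loading $t_l=-t/J$. Thus $\sum_lt_l=0$. With independent standard normals $Y,G_0,\dots,G_m$, define

$$Z_l=t_lY+\sqrt{1-t_l^2}\,G_l\quad(1\le l\le m),\qquad Z_0=b\sum_{l=1}^mZ_l+\sigma G_0,$$

where $\sigma^2=1-b^2\sum_l(1-t_l^2)\in[15/16,1]$. All variances equal one, and the hub $Z_0$ is independent of $Y$.

We check Assumptions 1, 3 and 4 for this block.

*Correlations.* Two leaves have absolute correlation at most $t^2\le\gamma$. The hub and a leaf have correlation $b(1-t_l^2)\le1/M\le\gamma$.

*Smallest eigenvalue.* The leaf covariance $\Gamma$ satisfies $\Gamma\succeq(1-t^2)I$. The vector of hub–leaf covariances has norm at most $\eta$. Hence $\lambda_{\min}\ge1-2\eta\ge1/\tau$.

*Precision matrix.* It equals $(0\oplus\Gamma^{-1})+\sigma^2\beta\beta^T$, where

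$$\beta=\sigma^{-2}(1,-b,\dots,-b)^T$$

is the hub's column. We have $\|\beta\|_1\le\frac{16}{15}(1+M/4)\le M$. The Sherman–Morrison formula gives

$$\|\Gamma^{-1}\|_1\le\frac43+\frac{16}9\,\frac{t\sum_l|t_l|}{\sum_lt_l^2}\le\frac43+\frac{32}9<5.$$

The rank-one term adds $b\|\beta\|_1<1$ to a leaf's column, so all columns have $\ell_1$ norm at most $M$.

Consequently, direct sums of such blocks and an identity matrix belong to $\mathcal U(M,\gamma)$.

### C.3 A test function of the factor

For $r\ge2$, let $\nu_r=1+J(-1/J)^r$. Then $|\nu_r-1|\le1/J$ and $\sum_l(t_l/t)^r=m_1\nu_r$. Define

$$\Pi=\sum_{r=2}^h\frac{\pi_{r-1}}{\nu_rt^r}H_r,\qquad\text{so that}\qquad\mathbb E\Pi(Y)=0,\quad\mathbb E\Pi(Y)^2\lesssim\gamma^{-h}.\tag{13}$$

By (8), for a leaf $l$,

$$Q_{lp}:=\mathbb E[\chi_{\Delta^p}(Z_l)\Pi(Y)]=\sum_{r=2}^h\frac{\pi_{r-1}}{\nu_r}\Big(\frac{t_l}t\Big)^rH_{r-1}(\Delta^p).$$

The corresponding expectation for the hub is zero. With constants depending only on $\Delta$,

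$$\sum_lQ_{lp}=m_1Q(\Delta^p),\qquad Q_{lp}=\begin{cases}Q(\Delta^p)+O(J^{-1}),&l\text{ strong},\\O(J^{-2}),&l\text{ weak}.\end{cases}\tag{14}$$

For Theorems 1 and 2, take two independent blocks with factors $Y,Y'$ and hubs $j,k$, and list the first block before the second. Make all remaining coordinates independent. Then $\Omega_{jk}=0$, and $\beta_j^T\hat R\beta_k$ involves only pairs with one member in each block. For these pairs, (2) reduces to

$$\psi^{pq}_{ll'}=\chi_{\Delta^p}(Z_l)\chi_{\Delta^q}(Z_{l'}).$$

Below, $l$ and $l'$ range over the leaves of the two blocks. Note that $b^2m_1^2\asymp M^2$.

### C.4 Proof of Theorem 2

**(a)** Use the signed case of (12), and let $U=\sum_{i=1}^n\Pi(Y_i)\Pi(Y_i')$. It is centered, and $\|U\|_{L^2}\lesssim\sqrt n\,\gamma^{-h}$.

Put $\Pi_l(x)=\mathbb E[\Pi(Y)\mid X_l=x]$ and $\mu(x)=\mathbb E[Z_l\mid X_l=x]$. The functions $\chi_{\Delta^p}$ form a basis of the centered functions of one ordinal variable. By (8), (12) and (14), both $\sum_l\Pi_l$ and $m_1\mu$ have inner product $m_1$ with every basis function. Therefore

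$$\sum_l\Pi_l=m_1\mu.$$

Every pair of columns from different blocks has the same law. Write $\mathbb E_0$ for expectation under that law. Terms involving a hub are uncorrelated with $U$. Conditioning on each remaining pair of columns gives

$$\begin{aligned}\mathbb E[\beta_j^T\hat R\beta_k\,U]&=\frac{b^2}{\sigma^4}\sum_{l,l'}\mathbb E_0\Big[\varphi(x,x')\sum_i\Pi_l(x_i)\Pi_{l'}(x_i')\Big]\\&=\frac{b^2m_1^2}{\sigma^4}\,\mathbb E_0\Big[\varphi(x,x')\sum_i\mu(x_i)\mu(x_i')\Big]=\frac{b^2m_1^2}{\sigma^4}\,\dot\varphi .\end{aligned}$$

The last step holds because $\sum_i\mu(x_i)\mu(x_i')$ is the score for the latent correlation at zero. Cauchy–Schwarz proves (a).

**(b)** For a pair from different blocks, write

$$\hat R_{ll'}=\mathbb P_n\psi_{ll'}^{11}+E_{ll'}.$$

Convexity gives $|E_{ll'}|\le\max_{p,q}|\hat R_{ll'}^{pq}-\mathbb P_n\psi_{ll'}^{11}|$.

The Taylor expansion in Lemma 1 gives $n\,\mathbb E(\hat R_{ll'}^{pq}-\mathbb P_n\psi_{ll'}^{pq})^2\to0$. Indeed, the centered frequencies have fourth moments $O(n^{-2})$. They leave the fixed neighborhood with exponentially small probability, and the estimates are bounded. Thus $\sqrt n\|E_{ll'}\|_{L^2}\le\omega+o(1)$, where the $o(1)$ depends only on $n$ and $\Delta$.

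Now take $U=t^{-4}\sum_iH_2(Y_i)H_2(Y_i')$. Its conditional expectation given the two latent columns is

$$(t_lt_{l'}/t^2)^2\sum_iH_2(Z_{il})H_2(Z_{il'}),$$

and this last sum has $L^2$ norm $2\sqrt n$. By (8) and Cauchy–Schwarz,

$$\mathbb E[\hat R_{ll'}U]\ge(t_lt_{l'}/t^2)^2\{(\Delta^1)^2-2\omega-o(1)\}.$$

For $n\ge n_0(\Delta)$ all these terms are positive. Hub terms again vanish. Keeping only the pairs of strong leaves gives $\mathbb E[\beta_j^T\hat R\beta_k\,U]\gtrsim M^2$. Since $\|U\|_{L^2}=2\sqrt n\,t^{-4}$, Cauchy–Schwarz proves (b). ∎

### C.5 Proof of Theorem 1

The upper bounds follow from Proposition 1 and the optimal rules of Section 2.3. With common cutoffs and a common rule, the weights (4) are homogeneous.

For the lower bounds, if $M<M_0$ or $M^2\gamma^h<1$, then $L_D$ is bounded and Lemma 2 with $\Sigma=I$ suffices. Otherwise $M\gamma\ge1$, because $h\ge2$, and we use the two blocks above.

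For (7), all pairs between the blocks have the same weights $W$. Apply Theorem 2(a) with $n=1$ and $\varphi=\sum_{p,q}W^{pq}\chi_{\Delta^p}\otimes\chi_{\Delta^q}$. Then $\dot\varphi=1$, and the variance in that theorem is $V_{jk}$.

For (6), use the convex case of (12). We have

$$\mathbb E[\beta_j^T\Psi\beta_k\,\Pi(Y)\Pi(Y')]=\frac{b^2}{\sigma^4}\sum_{l,l'}\sum_{p,q}W_{ll'}^{pq}Q_{lp}Q_{l'q}.$$

The weights are nonnegative and sum to one for each pair. By (12) and (14), the inner sum is:

- at least $1-O(J^{-1})$ for each of the $m_1^2$ pairs of strong leaves;
- $O(J^{-2})$ for each of the $2Jm_1^2$ mixed pairs;
- $O(J^{-4})$ for each of the $J^2m_1^2$ pairs of weak leaves.

For large $J$, the total is at least $m_1^2/2$. Cauchy–Schwarz and (13) give

$$V_{jk}^{1/2}\ge\frac{b^2m_1^2}{2\,\mathbb E\Pi(Y)^2}\gtrsim M^2\gamma^h.\qquad∎$$

### C.6 Proof of Theorem 3

We use the following form of the Berry–Esseen theorem (Bentkus, 2003). For i.i.d. centered vectors in dimension one or two, with identity covariance and norm at most $B$, the normal approximation to the standardized sum has error $O(B/\sqrt n)$ on convex sets.

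Take one hard block with hub $k$, and make the other coordinates independent. Write $\beta=\beta_k$, $s=m+1$, $L=L_{D_+}\asymp M^2\gamma^h$ and $\lambda_0=\sqrt L\,\varepsilon$. The hypotheses give $s^2\le d$ and $d\varepsilon\to0$. On the event of Lemma 1 we therefore have $\hat R\succ0$, and so $\tilde R=\hat R$.

Put $x=\hat\beta_k-\beta$. We may assume $\|x\|_1\le s\lambda_0$, since otherwise the conclusion holds. The optimality conditions for (1), together with Lemma 1, give

$$\Sigma x+\mathbb P_n\Psi\beta=-\lambda\hat z+o(\lambda_0)\tag{15}$$

in the supremum norm, where $\hat z$ is a subgradient of the $\ell_1$ norm at $\hat\beta_k$.

*Noise outside the block.* For $a$ outside the block, let $F_a=e_a^T\Psi\beta$. These variables are centered, pairwise uncorrelated and bounded by $C\sqrt s$. Since $\mathbb E[G\chi_{\Delta^q}(G)]=1$, (12) and (14) give, for large $J$,

$$|\mathbb E[F_aZ_a\Pi(Y)]|=\frac b{\sigma^2}\Big|\sum_l\sum_{p,q}W_{la}^{pq}Q_{lp}\Big|\ge\frac{bm_1}2.$$

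By (13), $\|F_a\|_{L^2}\gtrsim M\gamma^{h/2}\asymp\sqrt L$.

Count the indices $a$ for which $\sqrt n\,\mathbb P_nF_a\ge\|F_a\|_{L^2}\sqrt{(\log d)/2}$. The Berry–Esseen errors are $O(\sqrt{s/n})=O(1/d)$. Each event thus has probability $d^{-1/4+o(1)}$, and any two have covariance $O(1/d)$. The count has mean $d^{3/4+o(1)}$ and variance $O(d)$.

By Chebyshev's inequality, there is a constant $c_0>0$ such that, with probability tending to one, at least $s$ outside coordinates satisfy $\mathbb P_nF_a\ge3c_0\lambda_0$.

*Small penalties.* Suppose $\lambda\le c_0\lambda_0$. At those coordinates $(\Sigma x)_a=x_a$, so (15) gives $|x_a|\ge c_0\lambda_0$. Hence $\|x\|_1\ge c_0s\lambda_0$.

*Large penalties.* Suppose $\lambda>c_0\lambda_0$. The nonzero entries of $\beta$ have magnitude at least $b\asymp s^{-1/2}$. Also $s\lambda_0/b\lesssim s^2\varepsilon\to0$. Therefore $\hat z$ agrees on the block with $z=\operatorname{sign}(\beta)$.

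Let $y=\Omega z$. It is supported on the block, and $\|y\|_1\le\tau s$. Since $\mathbf 1^T\Gamma\mathbf 1=\sum_l(1-t_l^2)\le m$,

$$y^Tz\ge\mathbf 1^T\Gamma^{-1}\mathbf 1\ge\frac{m^2}{\mathbf 1^T\Gamma\mathbf 1}\ge m .$$

Multiplying (15) by $y^T$ gives

$$\|x\|_1\ge-z^Tx\ge c_0m\lambda_0+\mathbb P_ny^T\Psi\beta-o(s\lambda_0).$$

The variable $y^T\Psi\beta$ is centered and bounded by $Cs^{3/2}$. If its standard deviation is at most $s$, Chebyshev's inequality shows that its sample mean is $o_P(s\lambda_0)$. Otherwise the Berry–Esseen theorem shows that its sample mean is nonnegative with probability $1/2-o(1)$. In both cases, $\|x\|_1\ge c_0m\lambda_0/2\gtrsim s\lambda_0$ with probability at least $1/2-o(1)$. ∎
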